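# Iterative Auctions with Unit Price Steps for Unimodular Demand Types: A Logarithmic Overhead Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

For strong substitutes, an iterative auction can reach a Walrasian equilibrium along a shortest path from the initial price vector. We determine what replaces this fact for unimodular demand types, which guarantee the existence of an equilibrium and allow complements. Consider $n$ items, $m$ bidders with integer valuations of a known unimodular type, and quantities at most $U$. Let $\mu$ be the distance to an equilibrium in the norm defined by the type. We give an auction that changes each price by at most one at a time and makes $\mathrm{O}(\mu\log(2mnU))$ price updates. Conversely, we construct markets with $m,U\le n$ on which every auction with such steps, even a randomized one, needs $\Omega(\mu\log n)$ iterations. The optimal worst-case overhead is therefore $\Theta(\log n)$ when $m$ and $U$ are polynomially bounded. We also show that the direct generalization of the greedy auction can need $\Omega(n^{1/7}\mu)$ iterations.

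## 1 Introduction

In an iterative auction, the auctioneer announces prices, the bidders report their demands, and the prices are adjusted until the market clears. Murota, Shioura, and Yang [13, 14] determined how long this takes when the items are strong substitutes: the number of price updates equals the distance from the initial prices to an equilibrium. Equilibria are also guaranteed to exist in many markets with complements. The aim of this paper is to find the number of iterations that such markets require.

**Market and Walrasian Equilibrium** There are $n$ items and $m$ bidders. Bidder $j$ has a nonempty set $A_j\subseteq\{0,\dots,U\}^n$ of admissible bundles and an integer-valued valuation $f_j:A_j\to\mathbb Z$. As in [2], valuations need not be monotone. The supply $u\in\{0,\dots,U\}^n$ lies in the convex hull of $A_1+\dots+A_m$. For $p\in\mathbb R^n$, the indirect utility, the demand set, and the Lyapunov function [1] are

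$$V_j(p)=\max_{x\in A_j}\{f_j(x)-p^\top x\},\qquad D_j(p)=\arg\max_{x\in A_j}\{f_j(x)-p^\top x\},$$

$$L(p)=\sum_{j=1}^m V_j(p)+u^\top p.$$

We call $p$ an *equilibrium price vector* if $u\in D_1(p)+\dots+D_m(p)$.

**Unimodular Demand Types** A *unimodular type* is a finite set $\mathcal D=-\mathcal D$ of nonzero integer vectors that contains the unit vectors $\chi_1,\dots,\chi_n$ and forms the rows of a totally unimodular matrix. A valuation is *of type $\mathcal D$* if each of its demand sets contains all integer points of its convex hull, and every edge of that hull is parallel to a vector in $\mathcal D$. The vectors in $\mathcal D$ thus describe the exchanges that bidders make as prices vary.

**Theorem 1.1** ([2, 4])**.** *If all valuations are of the same unimodular type, then for every $p$ the set $D_1(p)+\dots+D_m(p)$ contains all integer points of its convex hull.*

We assume this setting throughout. The function $L$ is polyhedral, convex, and bounded below. By Theorem 1.1, its minimizers are exactly the equilibrium price vectors. Define

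$$\|z\|=\max_{d\in\mathcal D}d^\top z,\qquad \mu(p)=\min\{\|p^*-p\| \mid p^*\in\mathbb Z^n\cap\arg\min L\}.$$

An integral minimizer exists by Proposition 2.2. Note that $\|z\|_\infty\le\|z\|$.

Strong substitutes have the type $\{\pm\chi_i,\ \chi_i-\chi_k\ (i\ne k)\}$. For this type, $\mu$ is the distance used in [13], and the integer vectors of norm one are the vectors $\pm\chi_X$ for nonempty sets $X$ of items.

**Iterative Auctions** An *iterative auction* knows $\mathcal D$ and $u$ and starts at a given $p^\circ\in\mathbb Z^n$. In each iteration it announces one price vector $p$ and receives the complete demand sets $D_1(p),\dots,D_m(p)$. Its last announcement must be an equilibrium price vector. It has *step size* $\Delta$ if consecutive announcements differ by at most $\Delta$ in every component.

Let Greedy be the auction that moves from $p$ to an integral minimizer of $L$ over $\{q\mid\|q-p\|\le1\}$ until no improvement is possible. For strong substitutes, Greedy takes exactly $\mu(p^\circ)+1$ iterations [13], which refines an earlier bound in [11]. Later work has treated L-convex functions on graph structures [10], faster price updates [6], and other ascending rules [12].

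For markets with complements, Sun and Yang [17] gave an auction for two complementary groups of substitutes. Fujishige and Yang [7] gave a finitely convergent auction for all unimodular types. We know of no earlier bound for this whole class that is within a polylogarithmic factor of the distance, and of no lower bound that rules out a constant factor. Cutting-plane methods [15] address a different regime, since their price vectors jump and their number of queries is at least of order $n$.

**Our Contribution** The results of this paper are the following three:

(i) an auction with logarithmic overhead for every unimodular type;

(ii) a matching worst-case lower bound for all auctions with bounded steps;

(iii) a polynomial lower bound on the overhead of Greedy.

Our auction, called Collar, confines the prices to a ball around $p^\circ$ and enlarges the ball only when necessary. It does not need to know $\mu(p^\circ)$.

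**Theorem 1.2.** *For every unimodular type, every market of that type, and every $p^\circ\in\mathbb Z^n$, the auction* Collar *has step size one, announces only integral prices, and terminates in at most*

$$8\mu(p^\circ)\bigl(1+\ln(mnU)\bigr)+1$$

*iterations.*

Our main result is that the logarithm cannot be removed. It applies to auctions with unlimited memory and computation, including those that use fractional prices or move prices only to gather information.

**Theorem 1.3.** *Let $h,\theta\ge1$ be integers, $n=161^h$, and $\mu=8\theta$. There are a unimodular type on $n$ items, whose vectors have at most eight nonzero components, and a distribution over markets of this type with $m=n$, $U\le n$, and $\mu(\mathbf 0)=\mu$, such that the following holds. Every randomized iterative auction that starts at $\mathbf 0$ and has step size $\Delta\in(0,\infty]$ takes more than*

$$h\cdot\max\Bigl\{1,\frac{\mu}{64\Delta}\Bigr\}$$

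*iterations with probability at least $0.99$.*

Hence the best worst-case bound for unit steps is $\Theta(\mu\log n)$ when $m$ and $U$ are polynomially bounded. In the hard markets the norm $\|\cdot\|$ is within a factor of eight of the $\mathrm L_\infty$ norm, so the lower bound also holds in terms of the $\mathrm L_\infty$ distance. For $\theta=1$, the theorem shows that $\Omega(\log n)$ iterations may be needed at constant distance, even if prices can jump arbitrarily.

The next theorem shows that the restriction to a ball is essential to Collar.

**Theorem 1.4.** *For all integers $K,\lambda\ge1$, there are a unimodular type on $n=81^K$ items, a market of that type with $m=n$ and $U\le2n$, and an initial vector with $\mu(p^\circ)\le2\lambda$, on which* Greedy *takes at least $n^{1/7}\lambda$ iterations.*

We also show that $\|\cdot\|$ cannot be replaced by the $\mathrm L_\infty$ norm in Theorem 1.2 (Proposition 3.1). Each update of Collar takes polynomial time if linear functions can be optimized over the demand sets (Proposition 5.1). We do not settle whether the dependence on $m$ and $U$ is necessary when they are superpolynomial in $n$.

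**Our Technique** The proof of Theorem 1.2 is short. Unimodularity implies that the demand sets at an integral price vector determine $L$ on the whole unit ball, and that fractional steps can be rounded without loss. We combine this with the standard contraction estimate for minimization over balls (see, e.g., [3]).

Most of the work is in Theorem 1.3. We arrange the items and bidders in a tree. Each bidder reveals the equilibrium price of his own item only when certain packages of other items are priced in the correct pattern. His valuation is a valuated matroid [5] of the well-known sparse paving kind. The price signal that he produces is weaker than the signal that he reads, and complementarity restores its strength, since the price of a package is a sum of item prices.

To prevent the auctioneer from trying patterns in advance, each bidder depends on subtrees of every smaller height. Similar trees underlie the lower bound for on-line coloring in [9]. They keep the number of items singly exponential in the height.

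## 2 Property of Indirect Utility Functions

Let $\mathcal H$ be the union of the hyperplanes $\{p\mid d^\top p=k\}$ with $d\in\mathcal D$ and $k\in\mathbb Z$. The *cell* of $q\in\mathbb R^n$ is

$$C(q)=\{p\mid \lfloor d^\top q\rfloor\le d^\top p\le\lceil d^\top q\rceil\ \ (d\in\mathcal D)\}.$$

It contains $q$ in its relative interior. It is an integral polytope by total unimodularity [16].

**Proposition 2.1.**

(i) *The indirect utility function of an integer-valued valuation of type $\mathcal D$ is affine on every cell.*

(ii) *Let $V$ be the maximum of finitely many affine functions with integral constants and with gradients in $\{-U,\dots,0\}^n$. If $V$ is differentiable outside $\mathcal H$, then it is the indirect utility function of an integer-valued valuation of type $\mathcal D$.*

The proof is given in Section A.1. Part (ii) allows us to specify bidders by their indirect utilities. Part (i) has the following consequences.

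**Proposition 2.2.**

(i) *If $p\in\mathbb Z^n$, $z\in\mathbb R^n$, and $\|z\|\le1$, then*

$$L(p+z)-L(p)=u^\top z-\sum_{j=1}^m\min\{x^\top z\mid x\in D_j(p)\}.\tag{1}$$

(ii) *Let $Q$ be $\mathbb R^n$ or a polyhedron defined by inequalities $d^\top p\le b_d$ with $d\in\mathcal D$ and $b_d\in\mathbb Z$. If $q$ minimizes $L$ over $Q$, then every vertex of $C(q)$ is an integral minimizer of $L$ over $Q$.*

*Proof.* (i) The segment from $p$ to $p+z$ lies in $C(p+z/2)$. Hence $L$ is affine on it, and its increment is the directional derivative at $p$, which is the right-hand side of (1).

(ii) We have $C(q)\subseteq Q$. On $C(q)$ the function $L$ is affine and is minimized at a relative interior point, so it is constant there. □

By (ii) and convexity, an integral $p$ is an equilibrium price vector if and only if $L(p+z)\ge L(p)$ for all integral $z$ with $\|z\|\le1$. By (i), this can be tested from the reported demand sets.

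## 3 Analysis for Number of Iterations

The auction of Theorem 1.2 is as follows. All comparisons of values of $L$ are made by means of (1).

**Algorithm Collar**

Step 0: Set $p:=p^\circ$ and $R:=1$.

Step 1: Announce $p$. If $p$ is an equilibrium price vector, then stop.

Step 2: Find $z\in\mathbb Z^n$ minimizing $L(p+z)$ subject to $\|z\|\le1$ and $\|p+z-p^\circ\|\le R$.

Step 3: If $L(p+z)=L(p)$, then set $R:=2R$ and go to Step 2.

Step 4: Set $p:=p+z$ and go to Step 1.

*Proof of Theorem 1.2.* We may assume $\mu=\mu(p^\circ)\ge1$. Put $S=mnU$ and choose $x_j\in D_j(p^\circ)$ for each $j$. The vector $u-\sum_jx_j$ is a subgradient of $L$ at $p^\circ$, and its $\mathrm L_1$ norm is at most $S$. Therefore

$$L(p^\circ)-L(q)\le S\|q-p^\circ\|\qquad(q\in\mathbb R^n).\tag{2}$$

Consider the updates made with a fixed value of $R$. Let $q$ be an integral minimizer of $L$ over the ball of radius $R$ around $p^\circ$, and put $\gamma=L(p)-L(q)$. Since $L(p)$ never increases, (2) gives $\gamma\le RS$ when this value of $R$ is first used.

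Both $p$ and $q$ lie in the ball, so the vector $(q-p)/(2R)$ satisfies both norm constraints of Step 2. By convexity it lowers $L$ by at least $\gamma/(2R)$. By Proposition 2.2 (ii), the integral vector chosen in Step 2 does at least as well.

It follows that $\gamma\le R$ after $\lceil2R\ln S\rceil$ updates. Every further update lowers the nonnegative integer $\gamma$. Hence at most $2R(1+\ln S)$ updates are made with this value of $R$.

The radius is doubled only when $\gamma=0$ and $p$ is not an equilibrium price vector, which requires $R<\mu$. Thus all radii used are less than $2\mu$, and their sum is less than $4\mu$. The number of updates is at most $8\mu(1+\ln S)$. □

Without the constraint $\|p+z-p^\circ\|\le R$, the algorithm becomes Greedy. A steepest step can then push one price away from equilibrium in order to let two others move at full speed. Section A.4 proves Theorem 1.4 by repeating this effect, doubling the displacement each time.

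The next proposition explains why distance must be measured in a norm adapted to $\mathcal D$. The *interval type* consists of the vectors $\pm(\chi_i+\chi_{i+1}+\dots+\chi_k)$ and is unimodular [16].

**Proposition 3.1.** *Let $n=K^2$. For every deterministic iterative auction, with any step size, there is a market of the interval type with $m=1$ and $U=K+1$ that has an equilibrium price vector in $\{-1,0,1\}^n$, and on which the auction takes at least $K$ iterations from $\mathbf 0$.*

The proof is given in Section A.5.

## 4 Lower Bound for All Iterative Auctions

In this section we prove Theorem 1.3. Two lemmas are deferred to the Appendix.

**Items and demand type** We define a rooted tree recursively. A node of *level* $k$ has 20 *ports* of level $\ell$ for each $\ell=0,\dots,k-1$. A port $P$ of level $\ell$ has two *packages*, $P^0$ and $P^1$. Each package consists of four new children of level $\ell$.

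The subtree of a level-$k$ node has $n_k=1+160\sum_{\ell<k}n_\ell=161^k$ nodes. The root has level $h$. There is one item and one bidder for each node.

Each node $v$ has a set $E_v$ of *tokens*, and each token $e$ has a value $y_e(p)$ that is affine in $p$:

- an *output* token, of value $p(v)$;
- a *reference* token, of value $0$;
- two tokens for each package $X$ of $v$, both of value $y_X(p)=\sum_{w\in X}p(w)-5\theta$.

Let $\mathcal D$ consist of the nonzero gradients of $y_e-y_{e'}$, where $e,e'$ are tokens of the same node. It contains all unit vectors, and each of its vectors has at most eight nonzero components.

To see that $\mathcal D$ is unimodular, build an arborescence with one arc $a_v$ for each item $v$, beginning with the root item. For each package of $v$, let the arcs of its four members form a path that starts at the tail of $a_v$ and otherwise uses new vertices. Every vector in $\mathcal D$ is the signed incidence vector of a path in this arborescence. These vectors form a network matrix, which is totally unimodular [16].

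**Valuations** Give each port $P$ an independent uniform bit $b_P$. The members of $P^{b_P}$ have *target* $2\theta$, and the members of the other package have target $\theta$. The root has target $\theta$. Let $p^*$ be the vector of targets.

A *pattern* $c$ of a node $v$ assigns a bit $c_P$ to each port of $v$. The pattern $(b_P)_P$ is the *true* one. Let $B_c\subseteq E_v$ consist of the output token and both tokens of $P^{c_P}$ for every port $P$ of $v$. Then $|B_c|=r$, where $r=|E_v|/2$.

For $B\subseteq E_v$ with $|B|=r$, define

$$t_v(B)=\begin{cases}p^*(v)&\text{if }B=B_c\text{ and }c\text{ is the true pattern},\\ \theta&\text{if }B=B_c\text{ and }c\text{ is another pattern},\\ 0&\text{otherwise},\end{cases}$$

and put

$$F_v(p)=\max_{|B|=r}\Bigl\{\sum_{e\in B}y_e(p)-t_v(B)\Bigr\}.$$

Let $T_v(p)$ be the sum of the $r$ largest token values at $v$, and let

$$g_c(p)=\min_{e\in B_c}y_e(p)-\max_{e\in E_v\setminus B_c}y_e(p).$$

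At most one pattern of $v$ has $g_c(p)>0$.

**Lemma 4.1.** *The function $F_v$ is differentiable outside $\mathcal H$, and*

$$F_v(p)=\begin{cases}T_v(p)-\min\{g_c(p),t_v(B_c)\}&\text{if }g_c(p)>0\text{ for a pattern }c,\\ T_v(p)&\text{otherwise}.\end{cases}\tag{3}$$

The proof is given in Section A.2.

For a node $v$ of level $k$, put $W_v=4^{h-k}$. Bidder $v$ has the indirect utility function

$$V_v(p)=4W_v\Bigl(F_v(p)-p(v)-2\sum_{w\text{ child of }v}p(w)\Bigr).$$

The supply of item $v$ is $u(v)=W_v+8W_{v'}$, where $v'$ is the parent of $v$. For the root, the second term is omitted. By Lemma 4.1 and Proposition 2.1 (ii), these bidders have integer-valued valuations of type $\mathcal D$. All quantities are at most $4^{h+1}\le n$. The Lyapunov function is

$$L(p)=\sum_v W_v\bigl(4F_v(p)-3p(v)\bigr).$$

**Lemma 4.2.** *The vector $p^*$ is the unique minimizer of $L$, and $\|p^*\|=8\theta$.*

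*Proof.* At $p^*$, the package tokens selected by the true pattern have value $3\theta$, and the other package tokens have value $-\theta$. The output token has value $\theta$ or $2\theta$. Hence, for $p$ near $p^*$, the true pattern $c$ of $v$ has $g_c(p)=p(v)$, and (3) gives

$$F_v(p)=2\sum_P y_{P^{b_P}}(p)+\max\{0,\ p(v)-p^*(v)\}.$$

Thus $L$ is separable near $p^*$. Its left and right derivatives in $p(v)$ are $\beta-3W_v$ and $\beta+W_v$, where $\beta\in\{0,8W_{v'}\}$ is the contribution of the parent, and $\beta=0$ for the root. Since $8W_{v'}\le2W_v$, the left derivative is negative and the right derivative is positive. So $p^*$ is a strict local minimizer, and by convexity it is the unique minimizer.

The largest value of $d^\top p^*$ over $d\in\mathcal D$ is $8\theta$, attained by the incidence vector of a package with target $2\theta$. □

In particular $L$ is bounded below, so the supply satisfies our standing assumption.

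**Reduction to a guessing game** We say that $p$ *probes* the pattern $c$ at $v$ if $g_c(p)\ge\theta$. The demand set $D_v(p)$ is determined by $F_v$ in a neighborhood of $p$. Since $t_v(B_c)\ge\theta$ for every pattern, (3) has two consequences.

- If $p$ probes no pattern at $v$, then $D_v(p)$ does not depend on the bits.
- If $p$ probes $c$ at $v$, then $D_v(p)$ depends on the bits only through $t_v(B_c)$.

Note also that $p^*$ probes the true pattern at the root.

Consider the following game with phases $s=1,\dots,h$. In phase $s$ the player first guesses one pattern for every node. She is then told:

- which guesses are correct;
- the bit of every port that has a correctly guessed node in one of its packages;
- the bits of all ports of level at most $s-1$.

**Lemma 4.3.** *Every player guesses the true pattern of the root during the $h$ phases with probability at most $2^{-8}$.*

The proof is given in Section A.3.

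*Proof of Theorem 1.3.* Fix the random choices of the auction. Divide its iterations into phases of $\tau=\max\{1,\lceil\theta/(8\Delta)\rceil\}$ iterations each. Two announcements in the same phase are at $\mathrm L_\infty$ distance less than $\theta/8$.

From the first announcement $p$ of a phase, form a guess for each node by setting $c_P=1$ if and only if $y_{P^1}(p)>y_{P^0}(p)$. Suppose that an announcement $q$ of the same phase probes a pattern $c'$ at some node. For every port $P$ of that node, the package selected by $c'$ exceeds the other package in value by at least $\theta$ at $q$. This difference involves eight prices, so it is still positive at $p$. Hence $c'$ is the guessed pattern.

If the guess $c$ at $v$ is wrong, then $t_v(B_c)=\theta$. If it is correct, then $t_v(B_c)$ is the target of $v$, which the answers in the game determine. The player can therefore reproduce all demand sets of the phase and compute the first announcement of the next phase.

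In this way the auction defines a player. If the auction announces $p^*$ within $h\tau$ iterations, then this player guesses the true pattern of the root. By Lemma 4.3, this has probability at most $2^{-8}<0.01$. Finally, $\tau\ge\max\{1,\mu/(64\Delta)\}$. □

**Remark 4.4.** In terms of the vertex potentials of the arborescence, $\mathcal D$ is a subset of the substitutes type. This does not conflict with [13], because the change of coordinates can stretch distances by a factor of order $h$.

## 5 Efficient Update of Price Vector

We finally show that the auctioneer's computation is polynomial.

**Proposition 5.1.** *Suppose that $\mathcal D$ is given explicitly and that an oracle minimizes any rational linear function over each reported set $D_j(p)$. Then Steps 1 and 2 of* Collar *can be carried out in time polynomial in $m$, $n$, $|\mathcal D|$, $\log U$, and $\log R$.*

*Proof.* Both steps minimize the right-hand side of (1) over a polytope defined by integral bounds on $d^\top z$ for $d\in\mathcal D$. This function is a maximum of linear functions with integer coefficients of absolute value at most $mU$. With $m$ oracle calls we obtain its value and a maximizing linear function, and hence a separation oracle for its epigraph.

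The equivalence of separation and optimization for well-described polyhedra [8] yields an exact rational minimizer $z$. Linear programming then finds a vertex of $C(z)$. Since $C(p+z)=p+C(z)$, this vertex is an integral minimizer by Proposition 2.2 (ii). □

## References

[1] L. M. Ausubel. An efficient dynamic auction for heterogeneous commodities. American Economic Review 96 (2006) 602–629.

[2] E. Baldwin and P. Klemperer. Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities. Econometrica 87 (2019) 867–932.

[3] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. Proc. NeurIPS 2020.

[4] V. Danilov, G. Koshevoy, and K. Murota. Discrete convexity and equilibria in economies with indivisible goods and money. Math. Social Sci. 41 (2001) 251–273.

[5] A. W. M. Dress and W. Wenzel. Valuated matroids. Adv. Math. 93 (1992) 214–250.

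[6] K. Eickhoff, M. Neuwohner, B. Peis, N. Rieken, L. Vargas Koch, and L. A. Végh. Faster dynamic auctions via polymatroid sum. arXiv:2310.08454.

[7] S. Fujishige and Z. Yang. A universal dynamic auction for unimodular demand types: an efficient auction design for various kinds of indivisible commodities. Math. Oper. Res. (2025).

[8] M. Grötschel, L. Lovász, and A. Schrijver. Geometric Algorithms and Combinatorial Optimization. Springer, 1988.

[9] A. Gyárfás and J. Lehel. On-line and first fit colorings of graphs. J. Graph Theory 12 (1988) 217–227.

[10] H. Hirai. L-convexity on graph structures. J. Oper. Res. Soc. Japan 61 (2018) 71–109.

[11] V. Kolmogorov and A. Shioura. New algorithms for convex cost tension problem with application to computer vision. Discrete Optimization 6 (2009) 378–393.

[12] K. Murota and A. Shioura. Extension of excess demand ascending auction to multi-demand bidder model by discrete convex analysis approach. arXiv:2604.27765.

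[13] K. Murota, A. Shioura, and Z. Yang. Computing a Walrasian equilibrium in iterative auctions with multiple differentiated items. Discussion Papers in Economics 13/13, University of York, 2013.

[14] K. Murota, A. Shioura, and Z. Yang. Time bounds for iterative auctions: a unified approach by discrete convex analysis. Discrete Optimization 19 (2016) 36–62.

[15] R. Paes Leme and S. C.-W. Wong. Computing Walrasian equilibria: fast algorithms and structural properties. Math. Program. 179 (2020) 343–384.

[16] A. Schrijver. Theory of Linear and Integer Programming. Wiley, 1986.

[17] N. Sun and Z. Yang. A double-track adjustment process for discrete markets with substitutes and complements. Econometrica 77 (2009) 933–952.

## A Appendix

### A.1 Proof of Proposition 2.1

A polyhedral convex function on $\mathbb R^n$ is nondifferentiable exactly on its *walls*, the common facets of its full-dimensional regions of linearity. Each edge of a subdifferential is normal to a wall. If all walls lie in $\mathcal H$, then the function is affine on every full-dimensional cell. It is then affine on every cell, since each cell is a face of a full-dimensional one.

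(i) At a relative interior point $p$ of a wall, the convex hull of the demand set is a segment parallel to some $d\in\mathcal D$. The demand set contains all integer points of this segment, and $d$ has entries in $\{0,\pm1\}$. Hence it contains two bundles $x$ and $x+d$, and

$$d^\top p=f(x+d)-f(x)\in\mathbb Z.$$

Thus all walls lie in $\mathcal H$.

(ii) Let $A$ be the set of integer points in the convex hull of the negated gradients. Define

$$f(x)=\min_{p\in\mathbb R^n}\{V(p)+p^\top x\}\qquad(x\in A).$$

The minimum is finite and is attained. Since $V$ is affine on cells, it is attained at an integral point, so $f(x)\in\mathbb Z$.

We have $f(x)-p^\top x\le V(p)$, with equality if and only if $-x\in\partial V(p)$. The polytope $\partial V(p)$ has integral vertices, and its edges are parallel to vectors in $\mathcal D$. Hence $V$ is the indirect utility function of $f$, the demand set at $p$ is $(-\partial V(p))\cap\mathbb Z^n$, and $f$ is of type $\mathcal D$. □

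### A.2 Proof of Lemma 4.1

Call two $r$-subsets of $E_v$ *adjacent* if they differ by one exchange, and call the sets $B_c$ *special*. Each package has two tokens, so no two special sets are adjacent.

We first prove (3). Suppose $g_c(p)>0$. Then $B_c$ is the unique $r$-set of largest total value. The second largest total is $T_v(p)-g_c(p)$. It is attained by a set adjacent to $B_c$, which is not special. This gives the first case.

Suppose instead that no pattern has $g_c(p)>0$. Either the set of largest total value is unique and not special, or there are two adjacent such sets, one of which is not special. In both cases $F_v(p)=T_v(p)$.

**Claim:** For $r$-sets $B,B'$ and $e\in B\setminus B'$, there is $e'\in B'\setminus B$ with

$$t_v(B-e+e')+t_v(B'+e-e')\le t_v(B)+t_v(B').$$

[Proof of Claim] If $|B'\setminus B|=1$, then equality holds. Otherwise it suffices to find $e'$ for which neither set on the left is special.

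The sets $B-e+e'$, as $e'$ varies, are pairwise adjacent, so at most one of them is special. The same holds for the sets $B'+e-e'$. This settles the case $|B'\setminus B|\ge3$.

If $B'\setminus B=\{e',e''\}$, then each of the two sets arising from $e'$ is adjacent to each of the two sets arising from $e''$. Hence one of the two choices gives no special set. [End of Claim]

The exchange in the Claim preserves the total token value of the pair. So if $B$ and $B'$ both attain the maximum defining $F_v(p)$, then the two exchanged sets attain it as well. It follows that the maximizers are connected under adjacency.

If $F_v$ is not differentiable at $p$, then two maximizers have different gradients, and hence two adjacent maximizers do. Their tie is an equation $d^\top p=k$ with $d\in\mathcal D$ and $k\in\mathbb Z$. Thus $p\in\mathcal H$. □

### A.3 Proof of Lemma 4.3

We may assume that the player is deterministic. A port is *disclosed* once its bit has been told to her.

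Call a node $v$ of level $k$ *early* if its first correct guess occurs in a phase $s\le k$. Nodes of level zero are never early. We must bound the probability that the root is early.

For an early node, put $j=k-s+1\ge1$, and consider its $20j$ ports of levels $s-1,\dots,k-1$. Call the node *lucky* if at least $10j$ of these ports are undisclosed when the guess of phase $s$ is made.

Before phase $s$, the third rule of the game discloses only levels up to $s-2$. If a port of level $\ell\ge s-1$ has been disclosed, then one of its eight nodes was guessed correctly in a phase at most $s-1\le\ell$. That node is early. We obtain:

$(\ast)$ An early node is lucky, or else for some $j\ge1$, at least $10j$ of its ports in the top $j$ levels contain an early child.

**Claim:** For every set $Z$ of nodes, the probability that all nodes of $Z$ are lucky is at most $\varepsilon^{|Z|}$, where $\varepsilon=2^{-9}$.

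[Proof of Claim] For each $v\in Z$, of level $k_v$, fix a phase $s_v\le k_v$ and put $j_v=k_v-s_v+1$. Let $\mathcal E$ be the event that each $v\in Z$ is lucky and has its first correct guess in phase $s_v$.

Run the same player in a modified game, extending her strategy arbitrarily to answers that cannot occur in the real game. For $v\in Z$, the modified game declares every guess before phase $s_v$ wrong without checking it. From phase $s_v$ on, it treats the guess of phase $s_v$ as the true pattern of $v$, both for checking guesses and for disclosing ports of $v$. All other nodes are treated as in the real game.

The modified game never reads the bit of a port of $v\in Z$ that is undisclosed when the guess of phase $s_v$ is made. Conditional on all bits that it does read, these unread bits are independent and uniform, and all guesses are fixed.

On $\mathcal E$, the two games coincide, by induction on the phases. So $\mathcal E$ requires, for each $v\in Z$, that there be at least $10j_v$ such unread bits and that they all agree with the guess of phase $s_v$. Hence

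$$\Pr(\mathcal E)\le\prod_{v\in Z}2^{-10j_v}.$$

Summing over the choices of the phases $s_v$ proves the Claim, since $\sum_{j\ge1}2^{-10j}<\varepsilon$. [End of Claim]

Define the *witnesses* of a node $v$ recursively. The set $\{v\}$ is a witness. Any other witness is obtained by choosing a number $j$, then $10j$ ports among the top $j$ levels of $v$, then one child in each chosen port, and taking the union of one witness of each chosen child. By $(\ast)$ and induction on the level, every early node has a witness consisting of lucky nodes.

Let $q(v)$ be the sum of $\varepsilon^{|Z|}$ over the witnesses $Z$ of $v$. We show $q(v)\le2^{-8}$ by induction on the level. At level zero, $q(v)=\varepsilon$. At higher levels, distinct children have disjoint subtrees, so

$$q(v)\le\varepsilon+\sum_{j\ge1}\binom{20j}{10j}\bigl(8\cdot2^{-8}\bigr)^{10j}\le2^{-9}+\sum_{j\ge1}8^{-10j}\le2^{-8}.$$

By the Claim and the union bound, the root is early with probability at most $2^{-8}$. □

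### A.4 Proof of Theorem 1.4 for Algorithm Greedy

We describe a planned trajectory and then show that Greedy must follow it.

Divide time into consecutive *slots*. For $k\ge0$ and $i\in\{1,2,3,4\}$, slot $4k+i$ is the $i$-th slot of *epoch* $k$ and lasts $2^k\lambda$ updates.

Each item $v$ has a *kind* $(\sigma,\kappa)$, where $\sigma$ is a slot and $\kappa\in\{1,2\}$. Let $k$ be the epoch of $\sigma$. The plan for $v$ is as follows.

- If $k=0$, its initial price is $\lambda$.
- If $k\ge1$, its initial price is $0$. The price rises by one per update during the $(2\kappa-1)$-th and $2\kappa$-th slots of epoch $k-1$, called its *loading* slots.
- During slot $\sigma$, the price falls by one per update, from $2^k\lambda$ to $0$.
- At all other times the price is constant. The slots in which it is constant and positive are its *holding* slots.

The items form a tree whose root has kind $(4K+1,1)$. The children of an item $v$ of kind $(\sigma,\kappa)$ are defined as follows.

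- For each loading slot $\rho$, there are two children $a,b$ of kinds $(\rho,1)$ and $(\rho,2)$. We put $\pm(\chi_v+\chi_a+\chi_b)$ in $\mathcal D$.
- For each holding slot $\rho$, there is one child $g$ of kind $(\rho,3-\kappa)$. We put $\pm(\chi_v+\chi_g)$ in $\mathcal D$.

We also include all vectors $\pm\chi_v$. Taking one vector from each opposite pair gives a matrix whose row-column incidence graph is a forest. Such a matrix is totally unimodular.

Children have earlier slots than their parent, with at most two children per slot. Hence the subtree of an item with slot $\sigma$ has at most $3^{\sigma-1}$ items, and the tree has at most $81^K$ items.

Give an item with slot $\sigma$ the weight $w_v=3^{4K+1-\sigma}$. Add isolated items of weight one and initial price zero until $n=81^K$. For each item $v$, let the supply be $w_v$, and let one bidder assign value zero to every quantity from $0$ to $2w_v$ of that item alone. This market is of type $\mathcal D$, has $U\le2n$, and satisfies

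$$L(p)=\sum_vw_v|p(v)|.$$

The unique equilibrium price vector is $\mathbf 0$. Each vector in $\mathcal D$ involves at most two items of epoch $0$, so $\mu(p^\circ)\le2\lambda$.

**Claim 1:** Every planned step $z$ satisfies $\|z\|\le1$.

[Proof of Claim 1] Consider a triple $v,a,b$. The items $a$ and $b$ rise, if at all, in disjoint slots, before $v$ begins to move. They fall together while $v$ rises. At all other times they are constant. Hence $|z(v)+z(a)+z(b)|\le1$.

Consider a pair $v,g$. The item $g$ falls while $v$ is constant. It rises, if at all, either before $v$ begins to move, or in the two slots of the loading epoch of $v$ in which $v$ is constant. Hence $|z(v)+z(g)|\le1$. [End of Claim 1]

**Claim 2:** At each point of the plan, the planned step is the unique integral minimizer of $L(p+z)$ subject to $\|z\|\le1$.

[Proof of Claim 2] We show the following by induction from the leaves. If a feasible integral $z$ differs from the plan on the subtree of $v$, then the terms of $L$ in that subtree exceed their planned total by at least $w_v$.

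Suppose that $z$ differs from the plan on the subtree of a child. This costs at least $3w_v$ by induction, and no other child subtree gains anything. The term of $v$ gains at most $2w_v$.

Suppose instead that $z$ differs from the plan only at $v$. In a loading slot this is impossible, since the two falling children force $z(v)=1$. In a holding slot the falling child forces $z(v)\ge0$, and $z(v)=1$ costs $w_v$. At all other times the planned value is the unique minimizer of $|p(v)+z(v)|$ over $z(v)\in\{-1,0,1\}$, so any other value costs at least $w_v$.

This completes the induction. Moving an isolated item also increases $L$. [End of Claim 2]

Every item with slot $\sigma\ge2$ has a child with slot $\sigma-1$. So some price falls in every slot up to $4K+1$, and no planned step is zero. By Claim 2, Greedy follows the entire plan. The last slot alone takes $2^K\lambda\ge n^{1/7}\lambda$ updates, since $81<2^7$. □

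### A.5 Proof of Proposition 3.1

For $j=0,\dots,K$, put $y_j(p)=\sum_{i\le jK}p(i)$. Let $t_0=0$ and $t_1,\dots,t_K\in\{0,\dots,K\}$. Define one bidder and the supply by

$$V(p)=(K+1)\max_{0\le j\le K}\{t_j-y_j(p)\},\qquad u^\top p=\sum_{j=0}^Ky_j(p).$$

By Proposition 2.1 (ii), the valuation is of the interval type. We have $L(p)\ge\sum_jt_j$, with equality if and only if all $K+1$ terms in the maximum tie, that is, $y_j(p)=t_j$ for all $j$. Since $|t_j-t_{j-1}|\le K$, such a vector $p$ exists in $\{-1,0,1\}^n$.

An adversary fixes the numbers $t_j$ as the auction runs. In iteration $s\le K-1$, it chooses an unfixed index $j$ with the least value $y_j(p)$ and sets $t_j=K-s+1$. The last remaining index receives the value $0$.

Every index that is still unfixed after iteration $s$ eventually receives a value smaller than $K-s+1$. Its term is therefore strictly below the maximum at the price vector of iteration $s$. Consequently the demand set of that iteration is determined by the values already fixed, and the announced vector is not an equilibrium price vector. The auction thus takes at least $K$ iterations. □
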